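# Three-field block-preconditioners for magma/mantle dynamics with coefficient-independent eigenvalue bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue bounds of Rhebergen, Wells, Wathen and Katz for the three-field magma/mantle equations require constant coefficients and degenerate with the bulk-to-shear-viscosity ratio. For $P^2$–$P^1$–$P^1$ elements on uniformly bisected meshes in two and three dimensions, with Dirichlet data for the velocity, we construct block preconditioners whose eigenvalue bounds depend only on the initial mesh. The shear viscosity may be any measurable function between two positive constants, and the permeability and inverse bulk viscosity any bounded nonnegative functions. The coefficients affect only the cost, which we count in exact arithmetic.

On $N$ cells the cost is $O(N)$ if the logarithmic gradients of the coefficients are at most a fixed multiple of the inverse distance to a bounded number of uniformly Lipschitz interfaces. Jumps may have any size, and the interfaces may cut cells and touch one another. A randomized variant costs $N\operatorname{polylog}N$ for arbitrary permeability. It requires that the logarithm of the shear viscosity be a finite element function bounded in $H^1$, and that the inverse bulk viscosity be piecewise polynomial and at most a fixed multiple of the inverse shear viscosity.

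## 1. Introduction

This paper concerns iterative solvers for McKenzie's equations [1], which describe magma percolating through creeping mantle rock. Each time step of a simulation requires the solution of a linear system for the solid velocity and two pressures. Its coefficients are the shear viscosity $\eta$, the bulk viscosity $\zeta$ and the permeability $k$. The shear viscosity depends exponentially on porosity and temperature and jumps between rock types, while $k$ and $\zeta^{-1}$ vanish where there is no melt. These features move, so the mesh does not usually follow them.

Rhebergen, Wells, Wathen and Katz [2] introduced a lower block triangular preconditioner for this system. Their main theorem confines the spectrum to an interval $[C_0,C_1]$ independent of the mesh size. It assumes constant coefficients, and the interval degenerates as $\zeta/\eta\to\infty$. They studied variable coefficients and a block-diagonal variant by experiment. Dannberg et al. [3] rescaled the compaction pressure, coupled the two pressures in the preconditioner, and observed better convergence at small porosity.

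For the closely related Biot equations, parameter-uniform bounds are proved in [4, 5] for a shear modulus that is constant or of bounded contrast. For Stokes flow, Olshanskii and Reusken [6] obtained contrast-independent bounds for two fixed subdomains, whereas the bounds in [7, 8] depend on the viscosity field. Nataf and Tournier [9] control the spectrum of general heterogeneous saddle point problems through local eigenproblems and an inner iteration. They do not estimate the size of their coarse spaces, and hence the cost, in terms of the coefficients.

We remove the coefficients from the eigenvalue bounds altogether and estimate what this costs. The setting is the element of [2] on uniformly bisected meshes with $N$ cells, with Dirichlet data for the velocity. Costs are counts of exact arithmetic operations.

1. For all bounded measurable $k,\zeta^{-1}\ge0$, and every measurable $\eta$ between two positive constants, the spectrum modulo the kernel lies in an interval depending only on the initial mesh (Theorem 4.7). No assumption on inner solvers remains. Theorem 5.1 gives the block-diagonal analogue.
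2. Suppose each coefficient $w$ satisfies $|\nabla w|\le\beta w/\operatorname{dist}(\cdot,\Gamma)$ off a union $\Gamma$ of $m$ graphs of 1-Lipschitz functions. Then the cost is $O(m^3(1+\beta)^3N)$ (Corollary 6.3). It does not depend on the jumps across $\Gamma$, on how $\Gamma$ cuts the cells, or on cusps, thin layers and contacts.
3. Suppose $\log\eta$ is a continuous finite element function bounded in $H^1$, $\zeta^{-1}$ is piecewise polynomial, and $\eta/\zeta$ is bounded. Then a randomized variant has uniform bounds and nearly linear cost for every permeability (Theorem 4.8 and Corollary 6.4).

To our knowledge, uniform bounds at such costs are new even for the Stokes case $k=\zeta^{-1}=0$. For coefficients that are rough everywhere, the cost in item 1 is that of a sparse direct solver, up to logarithms.

The construction uses a coarse mesh that is refined until the coefficients are nearly constant near each unresolved cell. Two estimates are central. The first is a two-sided formula for the Stokes Schur complement that holds for every viscosity (Lemma 4.5). The second shows that the coarse problem can be factorized in $O(N)$ operations, although it resolves two-dimensional interfaces in space down to the mesh size (Theorem 6.2).

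Several ingredients come from earlier work. Partition-of-unity coarse spaces are due to Sarkis [10], and coefficient-adapted coarse meshes for scalar diffusion are analysed in [11]. Exact solves near an interface are used for scalar problems in [12, 13]. A splitting of the Schur complement into coarse and local parts appears in [9], and the total pressure is the key variable in [4].

Sections 2 and 3 fix the equations and their discretization. Section 4 constructs and analyses the triangular preconditioner, and Section 5 treats the diagonal one. Section 6 estimates the cost, and Section 7 concludes. Two appendices describe the local and coarse solvers.

## 2. Governing equations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polyhedron, and put $\gamma=\zeta^{-1}$. For a given porosity $\phi$, the velocity $u$, fluid pressure $p$ and compaction pressure $p_c$ satisfy

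$$
\begin{aligned}
-\nabla\cdot\big(\eta(Du-\tfrac13(\nabla\cdot u)I)\big)+\nabla(p+p_c)&=\phi e_3,\\
-\nabla\cdot u+\nabla\cdot k\nabla p&=\nabla\cdot ke_3,\\
-\nabla\cdot u-\gamma p_c&=0 .
\end{aligned}
$$

Here $Du$ is the symmetric gradient and $e_3$ is the vertical unit vector. On $\partial\Omega$ we impose $u=0$ and zero Darcy flux. We call the coefficients *admissible* if $\eta>0$, $k\ge0$, $\gamma\ge0$ and $\eta,\eta^{-1},k,\gamma\in L^\infty(\Omega)$.

The viscous energy density $e(v)=|Dv|^2-\frac13(\nabla\cdot v)^2$ satisfies $0\le e(v)\le|\nabla v|^2$. Let $\mathcal Z$ be the space of fields with $e(v)=0$. For $d=2$ these are the rigid motions. For $d=3$ they are the conformal Killing fields, a ten-dimensional space of polynomials of degree at most two. In both cases $\nabla\cdot\mathcal Z\subset\mathbb P_1$, the space of affine functions.

## 3. Discrete formulation

Let $\mathcal T_0$ be a triangulation of $\Omega$ that satisfies the matching condition for newest vertex bisection [14], and in which every cell has a vertex interior to $\Omega$. The barycentric subdivision of any triangulation will do. The second property survives bisection: either the new vertex is interior, or both children keep an old interior vertex.

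We write $a\lesssim b$ for $a\le cb$ with $c$ depending only on $\mathcal T_0$, unless further dependence is stated. We write $a\simeq b$ for the two-sided bound. The following facts are proved in [14].

- Uniform refinements are conforming, and the cells fall into finitely many similarity classes. A cell of generation $j$ has diameter $\simeq h_j:=2^{-j/d}$.
- Bisecting a cell $T$ and restoring conformity creates only cells $T'$ with

$$
\operatorname{gen}T'\le\operatorname{gen}T+1,\qquad \operatorname{dist}(T,T')\lesssim h_{\operatorname{gen}T'}. \tag{3.1}
$$

Let $\mathcal T_h$ be the uniform mesh of generation $J$, with $h=h_J$ and $N\simeq h^{-d}$ cells. Let $X_h$ consist of the continuous piecewise quadratic vector fields vanishing on $\partial\Omega$, and $M_h$ of the continuous piecewise linear functions. We identify functions with their coefficient vectors. We use $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2(\Omega)$, and $\|\cdot\|_U$ for $L^2(U)$. For a positive semidefinite matrix $A$, put $|y|_A^2=y^TAy$.

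With $y=(p,p_c)\in M_h^2$, the system matrix is

$$
\mathcal A=\begin{bmatrix}K&B^T\\B&-C\end{bmatrix},
$$

where

$$
|v|_K^2=\int_\Omega\eta\,e(v),\qquad y^TBv=-(p+p_c,\nabla\cdot v),\qquad |y|_C^2=\|k^{1/2}\nabla p\|^2+\|\gamma^{1/2}p_c\|^2 .
$$

The matrix $K$ is positive definite, because $\int_\Omega e(v)\ge\frac12\|\nabla v\|^2$ on $X_h$. The Schur complement $\Sigma=BK^{-1}B^T+C$ satisfies

$$
|y|_\Sigma^2=|p+p_c|_S^2+|y|_C^2,\qquad |q|_S:=\sup_{v\in X_h}\frac{(q,\nabla\cdot v)}{|v|_K}.
$$

We have $\ker\mathcal A=\{0\}\times\ker\Sigma$. The kernel of $\Sigma$ contains $(1,0)$ and can be large if $k=\gamma=0$ on a region. The right-hand side annihilates it, since $k\nabla p=0$ on it. **Pressure matrices and spectra are always taken modulo this kernel.** The algorithms need no basis for it, because all pressure residuals lie in the range of $\Sigma$.

## 4. Three-field block-preconditioners

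Let $A$ and $\hat A$ be positive semidefinite and let $R$ be linear. We call $(R,\hat A)$ a *stable representation* of $A$ if

- $|R\hat y|_A\lesssim|\hat y|_{\hat A}$ for all $\hat y$, and
- every $y$ equals $R\hat y$ for some $\hat y$ with $|\hat y|_{\hat A}\lesssim|y|_A$.

We use Nepomnyaschikh's fictitious space lemma [15] in the following form, where $\hat A^+$ is the pseudoinverse.

**Lemma 4.1.** *If $(R,\hat A)$ is a stable representation of $A$, then, modulo $\ker A$, the matrix $R\hat A^+R^T$ is the inverse of a matrix $\simeq A$. It may be applied to $r\in\operatorname{range}A$ using any solution of $\hat A\hat y=R^Tr$.*

*Proof.* The map $R$ sends $\ker\hat A$ into $\ker A$. So the system is consistent, and $R\hat y$ is unique modulo $\ker A$. Moreover,

$$
r^TR\hat A^+R^Tr=\sup_{\hat y}\frac{(r^TR\hat y)^2}{|\hat y|^2_{\hat A}}\simeq\sup_y\frac{(r^Ty)^2}{|y|_A^2}=r^TA^+r.\qquad\square
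$$

### 4.1. Theoretical lower block triangular preconditioners

For positive definite $\mathcal K$ and $\mathcal S$, set

$$
\mathcal P_t=\begin{bmatrix}\mathcal K&0\\B&-\mathcal S\end{bmatrix},\qquad \mathcal H=\begin{bmatrix}K-\mathcal K&0\\0&\mathcal S\end{bmatrix}.
$$

The next argument is due to Bramble and Pasciak [16] and Klawonn [17], and also underlies [2].

**Lemma 4.2.** *Suppose $2\mathcal K\le K\le c^k\mathcal K$ and $c_s\mathcal S\le\Sigma\le c^s\mathcal S$. Then $\mathcal P_t^{-1}\mathcal A$ is self-adjoint in the $\mathcal H$ inner product, and its spectrum lies in $[\frac13\min(1,c_s),\,3c^k\max(2,c^s)]$.*

*Proof.* Multiplication shows that $\mathcal H\mathcal P_t^{-1}\mathcal A$ is symmetric. For $x=(u,y)$, with $w=K^{-1}B^Ty$ and $W=K\mathcal K^{-1}K-K$, it also gives

$$
x^T\mathcal H\mathcal P_t^{-1}\mathcal Ax=|u+w|_W^2+|y|_\Sigma^2 . \tag{4.1}
$$

Here $K\le W\le c^kK$ and $|w|_K\le|y|_\Sigma$. Hence (4.1) lies between $\frac13$ and $3c^k$ times $|u|_K^2+|y|_\Sigma^2$. Now compare with $|x|_{\mathcal H}^2$, using $\frac12K\le K-\mathcal K\le K$. $\square$

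The pressure block of [2] is, for constant coefficients,

$$
|y|_{\mathcal S}^2=\eta^{-1}\|p\|^2+k\|\nabla p\|^2+((2\eta)^{-1}+\gamma)\|p_c\|^2 . \tag{4.2}
$$

For $k=0$ and $x=(0,q,-q)$, identity (4.1) gives a Rayleigh quotient of at most $\eta\gamma=\eta/\zeta$. The degeneration in [2] is therefore real, and the preconditioner has to be changed.

### 4.2. Practical lower block triangular preconditioners

#### 4.2.1. Construction

**The coarse mesh.** Call $w\ge0$ *flat* on a set $U$ if

$$
\operatorname*{ess\,sup}_{U\cap\Omega}w\le2\operatorname*{ess\,inf}_{U\cap\Omega}w .
$$

In particular, the zero function is flat. For a mesh vertex $z$, let $\theta_z$ be its hat function. Let the star $\omega_z$ be the support of $\theta_z$, let $H_z=\operatorname{diam}\omega_z$, and let $\tilde\omega_z$ be the union of the cells that meet $\omega_z$.

Starting from $\mathcal T_0$, repeat the following step for as long as possible:

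> If a cell of generation less than $J$ has a vertex $z$ such that one of $\eta,k,\gamma$ is not flat on $\tilde\omega_z$, bisect that cell and restore conformity.

By (3.1), the result is a mesh $\mathcal T_H$ of which $\mathcal T_h$ is a refinement. From now on $z$ denotes a vertex of $\mathcal T_H$, and $n$ is the number of these vertices.

Call $z$ *large* if $H_z\ge Lh$, and *small* otherwise. The constant $L$ depends only on $\mathcal T_0$. We take it large enough for Lemma 4.3(b), and large enough that every large vertex lies in a cell of generation less than $J$. All three coefficients are then flat on $\tilde\omega_z$ when $z$ is large. Let $\eta_z,k_z,\gamma_z$ be their essential suprema there. **Unqualified sums over $z$ run over the large vertices.**

**Local and coarse spaces.** Let $\Theta_zw$ be the nodal interpolant of $\theta_zw$ in $X_h$ or $M_h$. Summed over all vertices, these operators give the identity. The spaces $X_z=\Theta_zX_h$ and $M_z=\Theta_zM_h$ are spanned by the nodal basis functions at the nodes where $\theta_z>0$. Define

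$$
X_0=\sum_{z\text{ small}}X_z+\sum_{z\text{ large},\,z\notin\partial\Omega}\Theta_z\mathcal Z,\qquad
M_0=\sum_{z\text{ small}}M_z+\sum_{z\text{ large}}\Theta_z\mathbb P_1 .
$$

Each vertex contributes $O(1)$ spanning functions. They need not be linearly independent. With $\bar q_z$ the mean of $q$ over $\omega_z$, put

$$
|q|_0=\sup_{v\in X_0}\frac{(q,\nabla\cdot v)}{|v|_K},\qquad \operatorname{osc}(q)^2=\sum_z\eta_z^{-1}\|q-\bar q_z\|_{\omega_z}^2 .
$$

In three dimensions $e(v)$ does not control the affine part of $\nabla\cdot v$, so local pressures must be made orthogonal to $\mathbb P_1$. For large $z$, define $\Pi_z:M_z\to\Theta_z\mathbb P_1$ by

$$
(q-\Pi_zq,\ell)=0\qquad\text{for all }\ell\in\mathbb P_1,
$$

and put $F_z=(I-\Pi_z)\Theta_z$. On pairs of pressures these operators act componentwise.

**The velocity block.** On $X_0\times\prod_zX_z$, take

$$
R_u(v_0,(v_z))=v_0+\sum_zv_z,\qquad \hat K=|v_0|_K^2+\sum_z\eta_z\|\nabla v_z\|^2 .
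$$

**The pressure block.** On $M_0^2\times\prod_zM_z^2$, take

$$
R_p(y_0,(y_z))=y_0+\sum_z(I-\Pi_z)y_z,\qquad \hat\Sigma=\Sigma_0(y_0)+\sum_z\Sigma_z(y_z),
$$

where

$$
\begin{aligned}
\Sigma_0(y)&=|p+p_c|_0^2+\operatorname{osc}(p+p_c)^2+|y|_C^2,\\
\Sigma_z(y)&=\eta_z^{-1}\|p+p_c\|^2+k_z\|\nabla p\|^2+\gamma_z\|p_c\|^2 .
\end{aligned}
$$

Completing the square decouples the local pressures:

$$
\Sigma_z(y)=(\eta_z^{-1}+\gamma_z)\Big\|p_c+\frac{p}{1+\eta_z\gamma_z}\Big\|^2+\frac{\gamma_z}{1+\eta_z\gamma_z}\|p\|^2+k_z\|\nabla p\|^2 .
$$

Every local problem is thus a constant-coefficient reaction–diffusion problem. We replace each one by the uniformly equivalent multilevel form of Appendix A, and we solve the two coarse problems exactly. With these replacements, define

$$
\mathcal K^{-1}=\kappa\,R_u\hat K^+R_u^T,\qquad \mathcal S^{-1}=R_p\hat\Sigma^+R_p^T , \tag{4.3}
$$

where $\kappa$ is a constant depending only on $\mathcal T_0$.

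#### 4.2.2. Analysis

A star consists of boundedly many cells of diameter $\simeq H_z$. It is the tangent cone of $\Omega$ at $z$, cut off by faces transversal to the rays from $z$. Stars are therefore Lipschitz polyhedra, with finitely many shapes up to similarity. The classical inequalities below hold on them with uniform, properly scaled constants. The sets $\tilde\omega_z$ have bounded overlap.

Nodal interpolation is stable on polynomials of fixed degree. For continuous $w$ that is piecewise polynomial of degree at most two on $\mathcal T_h$, it follows that

$$
\|\Theta_zw\|\lesssim\|w\|_{\omega_z},\qquad \|\nabla\Theta_zw\|\lesssim\|\nabla w\|_{\omega_z}+H_z^{-1}\|w\|_{\omega_z}. \tag{4.4}
$$

**Lemma 4.3.** *Let $z$ be large.*

*(a) For each $v\in X_h$ there is $m_z\in\mathcal Z$, equal to zero if $z\in\partial\Omega$, such that*

$$
H_z^{-2}\|v-m_z\|_{\omega_z}^2+\|\nabla(v-m_z)\|_{\omega_z}^2\lesssim\int_{\omega_z}e(v).
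$$

*(b) If $L$ is large enough, $\Pi_z$ is a well-defined projection, and $\Pi_zq=\Theta_z\ell$ with $\|\ell\|_{\omega_z}\lesssim\|q\|$. It is uniformly bounded on $M_z$ in both $\|\cdot\|$ and $\|\nabla\cdot\|$. For $q\in M_h$,*

$$
\|F_zq\|\lesssim\|q-\bar q_z\|_{\omega_z},\qquad\|\nabla F_zq\|\lesssim\|\nabla q\|_{\omega_z}.
$$

*(c) For each $q\in M_h$ there is $w_z\in X_h$, supported in $\tilde\omega_z$, such that*

$$
(q,\nabla\cdot w_z)=\|q-\bar q_z\|_{\omega_z}^2,\qquad\|\nabla w_z\|\lesssim\|q-\bar q_z\|_{\omega_z}.
$$

*Proof.* (a) On a bounded Lipschitz domain, $\|v\|_{H^1}^2\le c(\|v\|_{L^2}^2+\int e(v))$. For $d=2$ this is Korn's inequality, since $e(v)\ge\frac13|Dv|^2$. For $d=3$ it is the trace-free Korn inequality [18]. The usual compactness argument gives the estimate modulo $\mathcal Z$.

If $z\in\partial\Omega$, then $v$ vanishes on a face of $\omega_z$. The same argument then gives $m_z=0$, provided no nonzero $m\in\mathcal Z$ vanishes on a hyperplane. Suppose $m$ vanishes on $\{x_d=0\}$. We have $Dm=(\partial_1m_1)I$, so $Dm=0$ on that hyperplane. The tangential derivatives vanish there too, and hence so does $\nabla m$. Thus $m=bx_d^2$ for a constant vector $b$. Then $\partial_1m_1=0$ everywhere, so $Dm=0$ and $b=0$.

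(b) For $\ell\in\mathbb P_1$ we have

$$
(\theta_z\ell,\ell)\gtrsim\|\ell\|^2_{\omega_z},\qquad
\|\theta_z\ell-\Theta_z\ell\|\lesssim h^2H_z^{-1}\|\nabla\ell\|_{\omega_z}\lesssim L^{-2}\|\ell\|_{\omega_z}.
$$

For large $L$, therefore, $(\Theta_z\ell,\ell)\gtrsim\|\ell\|_{\omega_z}^2$. This proves that $\Pi_z$ exists and bounds $\ell$. By (4.4),

$$
\|\Pi_zq\|+H_z\|\nabla\Pi_zq\|\lesssim\|q\| .
$$

Friedrichs' inequality gives $\|q\|\lesssim H_z\|\nabla q\|$ on $M_z$, which proves the bound in $\|\nabla\cdot\|$. Finally $F_z1=0$, so $F_zq=F_z(q-\bar q_z)$. Apply (4.4) and Poincaré's inequality.

(c) We localize Verfürth's argument [19]. Let $\sigma$ be the supremum of $(q,\nabla\cdot w)/\|\nabla w\|$ over all $w\in X_h$ supported in $\tilde\omega_z$. It suffices to show that $\|q-\bar q_z\|_{\omega_z}\lesssim\sigma$.

Consider the edges $[a,b]$ of $\mathcal T_h$ that lie in $\omega_z$ but not in $\partial\Omega$. With $\lambda_a$ the fine hat functions, put

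$$
w=-\sum_{[a,b]}(q(b)-q(a))\,\lambda_a\lambda_b\,(b-a),\qquad \Xi=h^d\sum_{[a,b]}(q(b)-q(a))^2 .
$$

Then $w\in X_h$ is supported in $\tilde\omega_z$. We have $(q,\nabla\cdot w)=-(\nabla q,w)\simeq\Xi$ and $\|\nabla w\|^2\lesssim\Xi$. Every fine cell in $\omega_z$ has $d$ of these edges issuing from an interior vertex. Hence

$$
h\|\nabla q\|_{\omega_z}\lesssim\Xi^{1/2}\lesssim\sigma .
$$

Bogovskiĭ's theorem gives $v\in H_0^1(\omega_z)^d$ with $\nabla\cdot v=q-\bar q_z$ and $\|\nabla v\|\lesssim\|q-\bar q_z\|_{\omega_z}$. Let $v_h$ be its Scott–Zhang interpolant on $\omega_z$, with zero boundary values. Then

$$
\|q-\bar q_z\|_{\omega_z}^2=(q,\nabla\cdot v_h)-(\nabla q,v-v_h)\lesssim(\sigma+h\|\nabla q\|_{\omega_z})\|\nabla v\|\lesssim\sigma\|q-\bar q_z\|_{\omega_z}.\qquad\square
$$

**Lemma 4.4.** *The pair $(R_u,\hat K)$ is a stable representation of $K$.*

*Proof.* At most $d+1$ stars overlap at almost every point. So for any $v_z\in X_z$,

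$$
\Big|\sum_zv_z\Big|_K^2\le(d+1)\sum_z\eta_z\|\nabla v_z\|^2 . \tag{4.5}
$$

This proves the first condition. Given $v\in X_h$, put $v_z=\Theta_z(v-m_z)$ for large $z$, and let $v_0=v-\sum_zv_z$. Then

$$
v_0=\sum_{z\text{ small}}\Theta_zv+\sum_{z\text{ large}}\Theta_zm_z\in X_0 .
$$

By (4.4), Lemma 4.3(a) and flatness, $\sum_z\eta_z\|\nabla v_z\|^2\lesssim|v|_K^2$. By (4.5), also $|v_0|_K\lesssim|v|_K$. $\square$

The next lemma describes the Stokes Schur complement for an arbitrary viscosity.

**Lemma 4.5.** *For all $q\in M_h$,*

$$
|q|_S^2\simeq|q|_0^2+\operatorname{osc}(q)^2 . \tag{4.6}
$$

*If each $t_z\in M_z$ is orthogonal to $\mathbb P_1$, then*

$$
\Big|\sum_zt_z\Big|_S^2\lesssim\sum_z\eta_z^{-1}\|t_z\|^2 . \tag{4.7}
$$

*Proof.* Split $v\in X_h$ as in Lemma 4.4. Each $\nabla\cdot v_z$ has mean zero, so

$$
(q,\nabla\cdot v)=(q,\nabla\cdot v_0)+\sum_z(q-\bar q_z,\nabla\cdot v_z)\lesssim\big(|q|_0+\operatorname{osc}(q)\big)|v|_K .
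$$

Conversely, $|q|_0\le|q|_S$ because $X_0\subset X_h$. With $w_z$ from Lemma 4.3(c), put $w=\sum_z\eta_z^{-1}w_z$. Then $(q,\nabla\cdot w)=\operatorname{osc}(q)^2$, and bounded overlap gives

$$
|w|_K^2\lesssim\sum_z\eta_z^{-1}\|\nabla w_z\|^2\lesssim\operatorname{osc}(q)^2 .
$$

Hence $\operatorname{osc}(q)\lesssim|q|_S$, which proves (4.6).

For (4.7), recall that $\nabla\cdot m_z\in\mathbb P_1$. By Lemma 4.3(a) and flatness,

$$
(t_z,\nabla\cdot v)=(t_z,\nabla\cdot(v-m_z))\lesssim\eta_z^{-1/2}\|t_z\|\Big(\int_{\omega_z}\eta\,e(v)\Big)^{1/2}.
$$

Sum over $z$ and apply the Cauchy–Schwarz inequality. $\square$

**Lemma 4.6.** *The pair $(R_p,\hat\Sigma)$ is a stable representation of $\Sigma$.*

*Proof.* By (4.6), $\Sigma_0(y)\simeq|y|_\Sigma^2$ for every $y\in M_h^2$. Let $y_z\in M_z^2$ and $\tilde y_z=(I-\Pi_z)y_z$. Lemma 4.3(b) gives $\Sigma_z(\tilde y_z)\lesssim\Sigma_z(y_z)$. Apply (4.7) to the sum of the two pressures, and bounded overlap to the form $C$. This gives

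$$
\Big|\sum_z\tilde y_z\Big|_\Sigma^2\lesssim\sum_z\Sigma_z(\tilde y_z)\lesssim\sum_z\Sigma_z(y_z), \tag{4.8}
$$

and proves the first condition.

Given $y=(p,p_c)$, take $y_z=F_zy$ for large $z$. Then $\tilde y_z=y_z$, and

$$
y_0:=y-\sum_zy_z=\sum_{z\text{ small}}\Theta_zy+\sum_{z\text{ large}}\Pi_z\Theta_zy\in M_0^2 .
$$

By Lemma 4.3(b), flatness of $k$ and $\gamma$, and (4.6),

$$
\sum_z\Sigma_z(y_z)\lesssim\operatorname{osc}(p+p_c)^2+\sum_z\big(k_z\|\nabla p\|_{\omega_z}^2+\gamma_z\|p_c\|_{\omega_z}^2\big)\lesssim|y|_\Sigma^2 .
$$

Finally, (4.8) gives $\Sigma_0(y_0)\simeq|y_0|_\Sigma^2\lesssim|y|_\Sigma^2$. $\square$

**Theorem 4.7.** *There are positive constants $\kappa,C_0,C_1$, depending only on $\mathcal T_0$, such that for every $h$ and all admissible $\eta,k,\gamma$, the blocks (4.3) satisfy $\mathcal K\simeq K$ and $\mathcal S\simeq\Sigma$, and*

$$
\sigma(\mathcal P_t^{-1}\mathcal A)\subset[C_0,C_1].
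$$

*Proof.* Replacing the local forms by uniformly equivalent ones preserves the conclusions of Lemmas 4.4 and 4.6. Lemma 4.1 then gives $\kappa\mathcal K\simeq K$ and $\mathcal S\simeq\Sigma$. Fix $\kappa$ so large that $2\mathcal K\le K$, and apply Lemma 4.2. $\square$

#### 4.2.3. Arbitrary permeability case

If $k$ is rough everywhere, the construction above gives $\mathcal T_H=\mathcal T_h$. We avoid this by converting part of the pressure problem into a graph Laplacian, in the spirit of [20].

We use the approximate partial Cholesky factorization of Durfee, Kyng, Peebles, Rao and Sachdeva [21, Section 5], which extends [22]. Its input is the Laplacian $\mathcal L$ of a connected graph with $M$ edges and arbitrary positive weights, together with a set of *terminal* vertices, ordered last. With probability at least $1-\delta$, it computes in $M\operatorname{polylog}(M/\delta)$ operations a factorization

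$$
\tilde{\mathcal L}=U\begin{bmatrix}\Delta&0\\0&\tilde S\end{bmatrix}U^T,\qquad\tfrac12\mathcal L\le\tilde{\mathcal L}\le2\mathcal L . \tag{4.9}
$$

Here $\Delta$ is positive diagonal and $\tilde S$ is a Laplacian on the terminals. The matrix $U$ is unit lower triangular, has $M\operatorname{polylog}(M/\delta)$ nonzeros, and agrees with the identity in the terminal columns.

**Theorem 4.8.** *Let the coefficients be admissible. Suppose that $\gamma$ is a polynomial of degree at most $\nu$ on each cell of $\mathcal T_h$, and that $\eta\gamma\le c_\gamma$. Build $\mathcal T_H$ by testing $\eta$ alone, and let $n$ be its number of vertices. There is a randomized construction of $\mathcal S$ for which, with probability at least $1-1/N$:*

- *the conclusions of Theorem 4.7 hold, with constants depending only on $\mathcal T_0$, $\nu$ and $c_\gamma$;*
- *$\mathcal P_t$ can be set up and applied in $O(N\operatorname{polylog}N+n^3)$ operations.*

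*Proof.* Lemmas 4.3–4.5 use only the flatness of $\eta$, so they remain valid. We construct a new stable representation of $\Sigma$.

Its unknowns are $t,p\in M_h$ and one $\ell_z\in\mathbb P_1$ for each large $z$. Represent $t$ and $p$ by their nodal values. Represent $\ell_z$ by its values $\ell_{za}$ at the $d+1$ vertices of one cell of $\omega_z$. The form

$$
\mathcal L=\sum_z\frac{h^d}{\eta_z}\sum_{i\in\omega_z}\sum_a(t_i-\ell_{za})^2+\sum_{\tau\in\mathcal T_h}\Big[h^{-2}\Big(\int_\tau k\Big)\sum_{i,j\in\tau}(p_i-p_j)^2+\Big(\int_\tau\gamma\Big)\sum_{i\in\tau}(t_i-p_i)^2\Big]
$$

is a graph Laplacian with $O(N)$ edges. It satisfies

$$
\mathcal L\simeq\mathcal N+\|k^{1/2}\nabla p\|^2+\|\gamma^{1/2}(t-p)\|^2,\qquad
\mathcal N:=\sum_z\eta_z^{-1}\big(\|t-\bar t_z\|^2_{\omega_z}+\|\ell_z-\bar t_z\|^2_{\omega_z}\big).
$$

For the first term, use $\|t-c\|_{\omega_z}^2=\|t-\bar t_z\|_{\omega_z}^2+|\omega_z|(c-\bar t_z)^2$ for constants $c$. For the second, $\nabla p$ is constant on each cell. For the third, the nonnegative polynomials of degree at most $\nu$ with unit integral on a reference cell form a compact set.

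Define

$$
t_0=\sum_{z\text{ small}}\Theta_zt+\sum_{z\text{ large}}\Theta_z\ell_z,\qquad\hat t=t_0+\sum_zF_zt,
$$

and take

$$
R(t,p,(\ell_z))=(p,\hat t-p),\qquad\hat\Sigma=|t_0|_0^2+\mathcal L .
$$

*First condition.* Since $\Pi_z\Theta_z1=\Theta_z1$,

$$
\hat t-t=\sum_z\big[\Theta_z(\ell_z-\bar t_z)-\Pi_z\Theta_z(t-\bar t_z)\big].
$$

Hence $\|\eta^{-1/2}(\hat t-t)\|^2\lesssim\mathcal N$. It follows that $\operatorname{osc}(\hat t)^2\lesssim\mathcal N$ and, because $\gamma\le c_\gamma\eta^{-1}$, that $\|\gamma^{1/2}(\hat t-t)\|^2\lesssim\mathcal N$. By (4.7) and Lemma 4.3(b),

$$
|\hat t-t_0|_0\le|\hat t-t_0|_S\lesssim\operatorname{osc}(t). \tag{4.10}
$$

Combining these bounds with (4.6) gives $|R(t,p,(\ell_z))|_\Sigma^2\lesssim\hat\Sigma$.

*Second condition.* Given $y=(p,p_c)$, take $t=p+p_c$ and choose $\ell_z$ with $\Theta_z\ell_z=\Pi_z\Theta_zt$. Then $\hat t=t$. Lemma 4.3(b), applied to $\Theta_z(t-\bar t_z)$, gives $\mathcal N\lesssim\operatorname{osc}(t)^2$. By (4.10) and (4.6), $\hat\Sigma\lesssim|y|_\Sigma^2$.

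*Cost.* The function $t_0$ depends on $O(n)$ unknowns, which we declare terminal. The matrix $T_0$ of $|t_0|_0^2$ on them is formed in $O(N+n^3)$ operations. Apply (4.9) to each connected component, with $\delta\simeq N^{-2}$. In a component without terminals, leave one vertex uneliminated; it gives a zero pivot that is coupled to nothing.

Adding $T_0$ to $\tilde{\mathcal L}$ only changes $\tilde S$ into $\tilde S+T_0$, which we factorize as a dense matrix. We do the same for the coarse velocity matrix. The remaining work is $O(N)$, as in the proof of Theorem 6.2. Lemmas 4.1 and 4.2 complete the proof. $\square$

## 5. Block-diagonal preconditioner

The same blocks give a positive definite preconditioner $\mathcal P_d=\operatorname{diag}(\mathcal K,\mathcal S)$, suitable for MINRES.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.7, or on the event of Theorem 4.8, every eigenvalue $\lambda$ of $\mathcal P_d^{-1}\mathcal A$ satisfies $|\lambda|\simeq1$. MINRES reduces the error in the norm $(|u|_K^2+|y|_\Sigma^2)^{1/2}$ by a factor $\varepsilon\le\frac12$ in $O(\log(1/\varepsilon))$ iterations. The constants have the same dependence as in those theorems.*

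*Proof.* First take the exact blocks $K$ and $\Sigma$, as in [23]. The singular values $s$ of $\Sigma^{-1/2}BK^{-1/2}$ lie in $[0,1]$. The singular value decomposition reduces the symmetrically preconditioned matrix to blocks $\pm1$ and

$$
\begin{bmatrix}1&s\\s&s^2-1\end{bmatrix}.
$$

The latter has determinant $-1$ and trace $s^2$, so its eigenvalues have modulus between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$.

Thus $|\mathcal Ax|_{\mathcal P^{-1}}\simeq|x|_{\mathcal P}$ for $\mathcal P=\operatorname{diag}(K,\Sigma)$. Since $\mathcal P_d\simeq\mathcal P$, the same holds for $\mathcal P_d$. This bounds the eigenvalues and makes the residual norm equivalent to the error norm. The standard MINRES estimate gives the iteration count. $\square$

This proof also bounds the spectrum of the block-diagonal preconditioner of [2] independently of $h$, a question left open there. Indeed, for constant coefficients and mean-free pressures, $|q|_S^2\simeq\eta^{-1}\|q\|^2$. The block (4.2) therefore satisfies $\min(1,\eta\gamma)\mathcal S\lesssim\Sigma\lesssim\mathcal S$.

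## 6. Computational cost

We count exact arithmetic operations. The cell matrices and the essential bounds of the coefficients on each cell of $\mathcal T_h$ are regarded as input. By Theorem 5.1, a solve to accuracy $\varepsilon$ requires the set-up and $O(\log(1/\varepsilon))$ applications of the preconditioner.

### 6.1. General estimates

Let $E_r$ be the set of $x\in\overline\Omega$ such that one of the tested coefficients is not flat on the ball $B(x,r)$.

**Lemma 6.1.** *There is $\alpha\ge1$, depending only on $\mathcal T_0$, such that every cell of $\mathcal T_H$ of generation $j\ge1$ lies in $E_{\alpha h_j}$. Consequently,*

$$
n\lesssim1+\sum_{j=1}^Jh_j^{-d}\,|E_{\alpha h_j}| .
$$

*Proof.* Such a cell $T'$ was created when some cell $T$ failed the flatness test. By (3.1), the patch on which the test failed has diameter $\lesssim h_j$ and lies within distance $\lesssim h_j$ of $T'$. It is therefore contained in $B(x,\alpha h_j)$ for every $x\in T'$. The count follows by comparing volumes. $\square$

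**Theorem 6.2.** *Consider the blocks (4.3).*

*(a) For all admissible coefficients, the set-up and each application cost $\lesssim N+n^{3-3/d}\log^4N$ operations.*

*(b) They cost $\lesssim\Lambda^3N$ operations if, for some $\Lambda\ge1$,*

$$
|E_r\cap B(x,\rho)|\le\Lambda\,r\rho^{d-1}\qquad\text{for all }x\text{ and all }r,\rho>0 . \tag{6.1}
$$

*Proof.* Store the essential bounds of the coefficients on all cells of the bisection tree. A flatness test then costs $O(1)$. Patches only shrink under refinement, so a vertex that has passed need not be tested again. Hence $\mathcal T_H$ is built in $O(N)$ operations.

By bounded overlap, the transfer operators and the assembly of the coarse matrices cost $O(N)$. So do the local solvers, by Appendix A. Appendix B proves the stated bounds for the coarse solves. $\square$

### 6.2. Interfaces and vanishing porosity

**Corollary 6.3.** *Let $\Gamma$ be a closed subset of a union of $m\ge1$ graphs of 1-Lipschitz functions, each in its own Cartesian frame. Suppose that the coefficients are admissible, and that each $w\in\{\eta,k,\gamma\}$ is locally Lipschitz on $\Omega\setminus\Gamma$, with*

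$$
|\nabla w|\le\frac{\beta\,w}{\operatorname{dist}(\cdot,\Gamma)} .
$$

*Then the discrete system can be solved to accuracy $\varepsilon$, in the norm of Theorem 5.1, in $\lesssim m^3(1+\beta)^3N\log(1/\varepsilon)$ operations.*

*Proof.* Since $\Omega$ is Lipschitz, any two points of $B(x,r)\cap\Omega$ are joined by a path in $\Omega$ of length $\lesssim r$. Suppose $\operatorname{dist}(x,\Gamma)\ge c(1+\beta)r$, with $c$ a large enough constant. Gronwall's inequality along such paths shows that $w$ is flat on $B(x,r)$.

So $E_r$ lies within distance $c(1+\beta)r$ of $\Gamma$. By Fubini's theorem, the $\delta$-neighbourhood of a 1-Lipschitz graph meets a ball of radius $\rho$ in measure $\lesssim\delta\rho^{d-1}$. Thus (6.1) holds with $\Lambda\simeq m(1+\beta)$. $\square$

Piecewise constant coefficients have $\beta=0$, whatever their values and whatever the relative position of the interfaces.

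The corollary also covers the coefficients of the two-dimensional variable viscosity test in [2], where

$$
k\propto\phi^2,\qquad\gamma\propto\phi,\qquad\eta\propto e^{-\lambda\phi},\qquad \phi=\phi_*+(\phi^*-\phi_*)\cos^2(2\pi\,\xi\cdot x), \tag{6.2}
$$

and $\xi$ is a unit vector. Take for $\Gamma$ the three lines meeting the unit square on which the cosine vanishes. Then $|\nabla\phi|\le2\phi/\operatorname{dist}(\cdot,\Gamma)$, so $\beta=\max(4,2\lambda\phi^*)$ will do. The cost is linear in $N$, uniformly in $\phi_*\in[0,\phi^*]$. Its bound grows only like the cube of $\lambda\phi^*$, although the viscosity contrast can be $e^{\lambda\phi^*}$.

### 6.3. Coefficients with Sobolev regularity

Here no interface structure is assumed. Call a positive coefficient $w$ *log-polynomial* if $\log w$ is continuous and is a polynomial of degree at most $\nu$ on each cell of $\mathcal T_h$. Constants may now also depend on $\nu$ and on the exponent $s$.

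**Corollary 6.4.**

*(a) Let $\eta,k,\gamma$ be log-polynomial. Take $s=1$ if $d=2$, and $\frac32<s<3$ if $d=3$. If the gradients of the three logarithms are bounded in $L^s$ independently of $h$, then the blocks (4.3) cost $O(N)$.*

*(b) Under the hypotheses of Theorem 4.8, let $\eta$ be log-polynomial. Then the preconditioner of that theorem costs*

$$
\lesssim\big(1+\|\nabla\log\eta\|_{L^{2d/3}}^{2d}\big)\,N\operatorname{polylog}N .
$$

*Proof.* Let $1\le s<d$ and $f=\log w$. Extend $f$, minus its mean, to $\mathbb R^d$ with a comparable gradient norm in $L^s$. If $r\ge h$ and $w$ is not flat on $B(x,r)$, then $f$ oscillates by at least $\log2$ there. An inverse inequality and the Sobolev–Poincaré inequality give

$$
1\lesssim h^{1-d/s}\min_{b\in\mathbb R}\|f-b\|_{L^{sd/(d-s)}(B(x,cr))}\lesssim h^{1-d/s}\|\nabla f\|_{L^s(B(x,cr))},
$$

where $c$ depends only on $\mathcal T_0$. Raise this to the power $s$ and integrate over all such $x$. Summing over the tested coefficients gives

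$$
|E_r|\lesssim r^dh^{s-d}\sum_w\|\nabla\log w\|_{L^s}^s .
$$

Lemma 6.1 now yields

$$
n\lesssim1+h^{s-d}\log N\,\sum_w\|\nabla\log w\|_{L^s}^s .
$$

In case (a), $(d-s)(3-3/d)<d$, so Theorem 6.2(a) gives a cost of $O(N)$. In case (b), take $s=2d/3$, for which $h^{s-d}\simeq N^{1/3}$, and use Theorem 4.8. $\square$

Since $2d/3\le2$, part (b) gives nearly linear cost whenever $\log\eta$ is bounded in $H^1$. In three dimensions this class contains viscosities with contrast $\exp(ch^{-1/2})$.

For the constitutive laws in (6.2) with fixed parameters, $\eta\gamma\propto\phi e^{-\lambda\phi}$ is bounded. Part (b) therefore covers all nonnegative continuous finite element porosities of fixed degree that are bounded in $H^1$, with no condition on their zero sets.

## 7. Conclusions

For Taylor–Hood elements on uniformly bisected meshes with Dirichlet velocity data, the spectral bound of [2] can be made independent of all three coefficient fields, including where the porosity vanishes. The coefficients determine only the size and shape of an explicit coarse problem. The cost is linear for the interface and Sobolev classes of Corollaries 6.3 and 6.4(a). Under the hypotheses of Corollary 6.4(b), with the gradient norm bounded, it is nearly linear for every permeability.

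We have not proved nearly linear cost for a shear viscosity that is rough everywhere. The operation counts assume exact arithmetic, and we have neither analysed rounding errors nor tested an implementation.

## Appendix A. Multilevel local solvers

Let $V$ be $M_z$, or one component of $X_z$. Consider the form $a\|q\|^2+b\|\nabla q\|^2$ with constants $a,b\ge0$. If both constants vanish, the block is omitted.

Let $j_z$ be the largest generation of a coarse cell in $\omega_z$. For $j_z\le j\le J$, let $V_j\subset V$ be the corresponding space on the uniform mesh of generation $j$. Let $Q_j$ be the $L^2$ projection onto $V_j$, with $Q_{j_z-1}=0$. Orthogonality and the multilevel norm equivalence [24] give

$$
\|q\|^2=\sum_j\|(Q_j-Q_{j-1})q\|^2,\qquad\|\nabla q\|^2\simeq\sum_jh_j^{-2}\|(Q_j-Q_{j-1})q\|^2 .
$$

The constants are uniform because only finitely many stars and boundary conditions occur, up to similarity.

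Following Bornemann [25], put $\mu_j=(a+bh_j^{-2})^{-1}$ for $j\le J$, and $\mu_{J+1}=0$. The inverse of the form is equivalent to

$$
\sum_j\mu_j(Q_j-Q_{j-1})=\sum_j(\mu_j-\mu_{j+1})Q_j .
$$

The weights on the right are nonnegative. We may therefore replace each $Q_j$ by the equivalent operator $\sum_i(\cdot,\varphi_{ji})\varphi_{ji}/\|\varphi_{ji}\|^2$, where the $\varphi_{ji}$ are the nodal basis functions of $V_j$. The result is uniformly equivalent to the inverse for all $a,b$, and it is applied in $O(\dim V)$ operations.

## Appendix B. Nested dissection for the coarse problems

**Reduction to semidefinite systems.** In the spanning sets of $X_0$ and $M_0^2$, let $K_0$ and $B_0$ be the restrictions of $K$ and $B$. Let $D_0$ be the matrix of $\operatorname{osc}(p+p_c)^2+|y|_C^2$. Then $\Sigma_0=B_0K_0^+B_0^T+D_0$. Solving $\Sigma_0y=r$ amounts to solving

$$
\mathcal A_0\begin{bmatrix}u\\y\end{bmatrix}=\begin{bmatrix}0\\-r\end{bmatrix},\qquad\mathcal A_0=\begin{bmatrix}K_0&B_0^T\\B_0&-D_0\end{bmatrix}.
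$$

A consistent system $\mathcal A_0x=f$ is equivalent to $\mathcal A_0^2x=\mathcal A_0f$. Both $K_0$ and $\mathcal A_0^2$ are positive semidefinite. They can be eliminated in any order, since a zero pivot implies a zero row.

Each coarse vertex carries $O(1)$ unknowns, and it is coupled only to vertices within a bounded number of edges. Thus the coupling graph has bounded degree, and coupled vertices satisfy $|z-z'|\le\alpha_1H_z$ for a constant $\alpha_1$. Since $\Omega$ is Lipschitz, any two distinct vertices satisfy $|z-z'|\gtrsim H_z$.

**The dissection tree.** We use nested dissection [26], with separators found by geometric averaging in the manner of [27]. A node $A$ of the tree consists of a box with longest side $\ell_A$ and a nonempty set $\mathcal V_A$ of coarse vertices in that box. The root is a cube containing $\Omega$, with all the vertices. Put $\mu_A=\sum_{z\in\mathcal V_A}H_z$, where sums now include small vertices.

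If $\mathcal V_A$ is a singleton, then $A$ is a leaf and its separator is $Y_A=\mathcal V_A$. Otherwise $h\lesssim H_z\lesssim\ell_A$ for all $z\in\mathcal V_A$. Cut the longest side by a plane in its middle third, and let $Y_A$ consist of those $z\in\mathcal V_A$ within distance $\alpha_1H_z$ of the plane. The remaining vertices on the two sides are uncoupled, and they define the children. Averaging over the position of the plane shows that we can achieve

$$
s_A:=\#Y_A\lesssim\mu_A/\ell_A . \tag{B.1}
$$

The longest side shrinks by a factor of at most $2/3$ in every $d$ cuts. Hence the depth is $O(\log N)$, and every box has $\ell_A\gtrsim h$. Finding all the planes by sorting costs $O(n\log^2N)$.

**The operation count.** Eliminate the separators from the leaves upwards. For a node $Q$ equal to or below $A$, let $b_{QA}$ be the number of vertices of $Y_A$ that lie in $\mathcal V_Q$ or are coupled to it. The front at $Q$ has $f_Q=\sum_Ab_{QA}$ vertices. The factorization, and each subsequent solve, costs

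$$
\lesssim W:=\sum_Q(1+s_Q)f_Q^2 .
$$

The sets $\mathcal V_Q$ on one level are disjoint, and the coupling graph has bounded degree. So for each $i\ge0$,

$$
b_{QA}\le s_A,\qquad\sum_{Q\text{ lying }i\text{ levels below }A}b_{QA}\lesssim s_A . \tag{B.2}
$$

**Proof of Theorem 6.2(a).** For a small constant $c$, the balls $B(z,cH_z)$ are disjoint. If $A$ is not a leaf, it follows that $\sum_{z\in\mathcal V_A}H_z^d\lesssim\ell_A^d$. Hölder's inequality and (B.1) give $s_A\lesssim(\#\mathcal V_A)^{1-1/d}$, and this also holds for leaves. By Hölder's inequality again and (B.2),

$$
W\lesssim\sum_Qf_Q^3\lesssim\log^2N\sum_{A,Q}b_{QA}^3\lesssim\log^3N\sum_As_A^3\lesssim n^{3-3/d}\log^4N .
$$

**Proof of Theorem 6.2(b).** Lemma 6.1 and (6.1) give $n\lesssim\Lambda h^{1-d}$. For $d=2$ the claim follows from part (a), so let $d=3$.

Suppose $A$ is not a leaf. Assign to each $z\in\mathcal V_A$ a cell containing it. These cells lie in a ball of radius $\lesssim\ell_A$. By Lemma 6.1 and (6.1), the number of them of generation $j$ is $\lesssim\Lambda(\ell_A/h_j)^2$. For $j=0$ this holds because such a cell occurs only if $\ell_A\gtrsim1$. Summing over $j$ gives

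$$
\mu_A\lesssim\Lambda\ell_A^2/h . \tag{B.3}
$$

Put $\sigma_A=\Lambda\ell_A/h$. By (B.1), (B.3) and $\ell_A\gtrsim h$, we have $1+s_A\lesssim\sigma_A$ at every node. If $Q$ lies $i=i(Q,A)$ levels below $A$, then $\sigma_Q\lesssim(2/3)^{i/3}\sigma_A$. The Cauchy–Schwarz inequality gives

$$
f_Q^2\lesssim\sum_A(1+i(Q,A))^2\,b_{QA}^2 .
$$

The terms in which $A$ is a leaf contribute $O(n)$ to $W$. For the other terms, (B.2) and the convergence of $\sum_i(1+i)^2(2/3)^{i/3}$ give

$$
W\lesssim n+\sum_{A}\sigma_As_A^2\lesssim n+\sum_A\sigma_A^2\frac{\mu_A}{\ell_A}=n+\frac{\Lambda^2}{h^2}\sum_A\ell_A\mu_A ,
$$

where the sums run over the nodes that are not leaves.

On each level, $\sum_A\mu_A\le\mu_{\rm root}\lesssim\Lambda/h$, while $\ell_A$ decays geometrically with the level. Therefore $W\lesssim\Lambda^3h^{-3}\simeq\Lambda^3N$. $\square$
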